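# Hybrid Hierarchical Federated Learning Competes with the Best Client–Edge Association

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning (HFL) works best when clients are assigned to edge servers (ESs) so that every cell is representative of the whole population. Finding such an association requires knowledge of the clients' data. Hybrid HFL (HHFL) makes no assignment and lets each client average all of the at most $s$ ESs it can reach. We ask how much this loses against the best data-aware association. For label-skewed data, twice differentiable strongly convex losses and $E\ge2$ local steps, we prove that the worst-case first-order bias of HHFL is at most $((2s-1)E-1)/(E-1)\approx 2s-1$ times the optimum. This holds for every topology, label distribution and cloud period $G$. The constant is exact, and no data-oblivious link weights achieve a smaller one. We also prove convergence bounds, for nonconvex and strongly convex losses, in which HHFL inherits the ES-level heterogeneity of an association it never computes. If a balanced association exists and Hessians are Lipschitz, the strongly convex rate depends on neither $G$ nor the spectral gap. Without second derivatives, all data-oblivious weights can lose a factor of order $\sqrt G$, matching our upper bound.

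**Index Terms**—Hierarchical federated learning; multi-connectivity; edge association; competitive ratio.

## I. Introduction

Federated learning (FL) over a large wireless network is often organized in three tiers [2]. Clients take $E$ local steps between edge aggregations, and a cloud server merges the edge models once every $G$ edge rounds. If the cells hold different data, their models separate between cloud aggregations. The client–ES association determines the size of this effect [3], and several methods choose the association from the clients' data distributions [4], [5].

Liu et al. [1] recently proposed HHFL, which uses coordinated multi-point links to attach a client to every ES that covers it. They compare it with HFL under a *random* association and observe faster training when the cells are non-IID.

An operator has a stronger alternative, namely the *best* association. HHFL is not obviously safe against it. Splitting a bridge client between two balanced cells can unbalance both, and the resulting drift has $G$ rounds in which to grow. We therefore ask: **how much can HHFL lose against the best association, chosen with full knowledge of the data?**

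For twice differentiable losses, the worst-case factor depends only on $E$ and the number $s$ of links per client. The reason is that any imbalance created by splitting a client can flow back through that client's own links. We make three contributions.

1. We determine the competitive ratio of HHFL for the first-order bias (Theorems 1 and 2). The weights $1/|S_i|$ of [1] are minimax optimal among data-oblivious weights, and time-varying weights can gain at most a factor of two. Data-oblivious fixed associations have an unbounded ratio.
2. We bound the error of stochastic HHFL in terms of any association, including fractional ones (Theorem 3). When a balanced one exists, this removes the dependence on the cloud period and spectral gap from the strongly convex rate (Corollary 1).
3. We show that losses with only Lipschitz gradients behave differently. Against a balanced association, the loss is then of order $\sqrt G$ (Theorem 4).

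Section II gives the model and Section III the benchmark. Section IV states the results, and Section V evaluates an example. Sections VI and VII discuss related work and conclude.

## II. Preliminaries and Models

### A. HFL and HHFL

There are $K$ clients with weights $p_i>0$ summing to one, and the objective is $F=\sum_ip_iF_i$. Client $i$ can reach a nonempty set $S_i$ of ESs. Fix an integer $s\ge2$ with $|S_i|\le s$ for all $i$.

A *weighting* $a$ gives each client a probability vector $(a_{in})_n$ supported on $S_i$. For an array $x=(x_i)$ of client models, define

$$\lozenge_n^a=\sum_ip_ia_{in},\qquad m_n^a(x)=\frac1{\lozenge_n^a}\sum_ip_ia_{in}x_i,\qquad (W_ax)_i=\sum_na_{in}m_n^a(x),$$

omitting ESs with $\lozenge^a_n=0$. Thus $W_a$ is edge aggregation followed by client aggregation. Cloud aggregation is $(Jx)_i=\sum_jp_jx_j$. From a common initial model $w^0$, training follows

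$$\mathbf w^{t+1}=M_t\big(\mathbf w^t-\eta\nabla\mathbf F(\mathbf w^t)-\eta\xi^t\big),\qquad M_t=\begin{cases}I,&E\nmid t+1,\\ J,&GE\mid t+1,\\ W_a,&\text{otherwise.}\end{cases}\tag{1}$$

Here $\nabla\mathbf F(\mathbf w)_i=\nabla F_i(w_i)$ and $\xi^t$ is gradient noise. The virtual global model is $\bar w^t=\sum_ip_iw_i^t$.

HHFL uses the weighting $h_{in}=1/|S_i|$ for $n\in S_i$. HFL uses an *association*, meaning a weighting with entries in $\{0,1\}$.

### B. The Aggregation Operator

Write $|\cdot|$ for the Euclidean norm. For arrays, put $\langle x,y\rangle=\sum_ip_i\,x_i\cdot y_i$ and $\|x\|^2=\langle x,x\rangle$. Expanding the definitions gives

$$\langle x,W_ay\rangle=\sum_n\lozenge_n^a\,m_n^a(x)\cdot m_n^a(y),\tag{2}$$

$$\mathcal D_a(x):=\langle x,(I-W_a)x\rangle=\min_{(z_n)}\sum_{i,n}p_ia_{in}|x_i-z_n|^2.\tag{3}$$

Hence $W_a$ is self-adjoint, $0\preceq W_a\preceq I$, and $W_aJ=JW_a=J$. For an association, $W_a$ is an orthogonal projection. Every weighting $b$ satisfies $b_{in}\le s\,h_{in}$, so (3) yields

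$$I-W_b\preceq s\,(I-W_h).\tag{4}$$

### C. Assumptions

Each result states which of the following it needs.

- *Assumption 1:* Each $\nabla F_i$ is $L$-Lipschitz, and $F^\star=\inf F>-\infty$.
- *Assumption 2:* Each $F_i$ is $\mu$-strongly convex. The minimizer of $F$ is then denoted $w^\star$.
- *Assumption 3:* Given the past, the $\xi_i^t$ are independent and centered, with $\mathbb E|\xi_i^t|^4\le\sigma_i^4$. Put $\sigma^2=\sum_ip_i\sigma_i^2$ and $\bar\sigma^2=\sum_ip_i^2\sigma_i^2$.
- *Assumption 4:* With $d(w)_i=\nabla F_i(w)-\nabla F(w)$, the number $\zeta=\sup_w\|d(w)\|$ is finite.
- *Assumption 5:* Each $\nabla^2F_i$ exists and is $Q$-Lipschitz.

## III. Benchmark Design

### A. Motivation

Comparing two upper bounds does not show which algorithm is better. We therefore compare an actual error: the distance between $w^\star$ and the model to which noiseless training converges. Define

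$$\Phi(\lambda)=\sum_{k=0}^{G-1}\Big(1-\frac kG\Big)\lambda^k,\qquad \Psi(\lambda)=E\,\Phi(\lambda)-\frac{E+1}2.$$

On $[0,1]$, $\Psi$ is convex and nondecreasing, with $\Psi(0)=\frac{E-1}2$ and $\Psi(1)=\frac{GE-1}2$.

Let $g_i=\nabla F_i(w^\star)$, and define $u^0=0$ and $u^{t+1}=M_t(u^t+g)$. For $0\le r<G$ and $0\le e<E$, we have $u^{rE+e}=eg+E\sum_{k=1}^rW_a^kg$. Therefore

$$\frac1{GE}\sum_{t<GE}u^t=\Psi(W_a)g.\tag{5}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $\xi=0$ and $\eta\le1/L$. Then the cloud models converge to a point $w_\eta$. Suppose that the limits $A_i(v)=\lim_{\eta\downarrow0}(\nabla F_i(w^\star+\eta v)-g_i)/\eta$ exist and that $c_a$ solves*

$$\sum_{t<GE}\sum_ip_iA_i(c_a-u_i^t)=0.\tag{6}$$

*Then $w_\eta=w^\star+\eta c_a+o(\eta)$ as $\eta\to0$.*

*Proof:* See Appendix A. ∎

We call $c_a$ the *first-order bias*. If the Hessians $A_i=\nabla^2F_i(w^\star)$ exist and $\bar A=\sum_ip_iA_i$, then (5), (6) and $Jg=0$ give

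$$c_a=\bar A^{-1}\sum_ip_i(A_i-\bar A)\big(\Psi(W_a)g\big)_i.\tag{7}$$

### B. The Data-Aware Benchmark

As in the experiments of [1], let client $i$ have class proportions $\pi_i$, so that $F_i=\sum_k\pi_{ik}\ell_k$ for class losses $\ell_k$. Assume that the $\pi_i$ are not all equal, and put $\bar\pi=\sum_ip_i\pi_i$. The quantities

$$\mu_\star=\lambda_{\min}(\bar A),\qquad \zeta_\star=\|g\|,\qquad \delta_\star=\max_{|v|=1}\big\|((A_i-\bar A)v)_i\big\|$$

do not depend on the weighting. For given topology and proportions, define the *worst-case bias*

$$B(a)=\sup\frac{\mu_\star|c_a|}{\delta_\star\zeta_\star}.$$

The supremum is over twice differentiable, smooth, strongly convex class losses in any dimension, with $\delta_\star\zeta_\star>0$. Our benchmark knows every $\pi_i$ and selects the weighting that minimizes $B$.

**Lemma 2.** *Let $\mathcal V$ be the space of scalar arrays of the form $\phi_i=(\pi_i-\bar\pi)\cdot\theta$. Then*

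$$B(a)=\max\{\langle\phi,\Psi(W_a)\phi\rangle:\ \phi\in\mathcal V,\ \|\phi\|=1\}.$$

*With two classes, $c_a$ is $B(a)$ times a vector that does not depend on $a$.*

*Proof:* See Appendix B. ∎

**Remark 1.** Every weighting has $\frac{E-1}2\le B\le\frac{GE-1}2$. The endpoints are the values of single-server FedAvg with $E$ and with $GE$ local steps. An association whose cells all have proportions $\bar\pi$ attains the lower endpoint.

## IV. Performance Analysis

### A. Comparison between HFL and HHFL

Matrix powers do not preserve the order $\preceq$, so (4) cannot be applied to $\Phi$ term by term. The comparison nevertheless survives with the same constant.

**Lemma 3.** *For every weighting $b$ and every $G$, we have $\Phi(W_h)\preceq s\,\Phi(W_b)$.*

*Proof:* See Appendix C. ∎

**Theorem 1.** *For every topology, all class proportions and all $E,G\ge1$:*

*(a) Every weighting $b$ satisfies $B(h)\le sB(b)+\frac{(s-1)(E+1)}2$. In particular, for $E\ge2$,*

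$$B(h)\le\rho\,\min_bB(b),\qquad \rho=\frac{(2s-1)E-1}{E-1}.$$

*(b) If $b$ is a random association in which each client's ES is uniform on $S_i$, then $B(h)\le\mathbb E\,B(b)$.*

*Proof:* Lemma 3 gives $\Psi(W_h)\preceq s\Psi(W_b)+\frac{(s-1)(E+1)}2I$. Part (a) follows from Lemma 2 and $B(b)\ge\frac{E-1}2$.

For (b), (3) is concave in $a$ and $\mathbb Eb=h$, so $W_h\preceq\mathbb EW_b$. Since $\Psi$ is convex and $W_b$ is a projection,

$$\Psi(W_h)\preceq\Psi(0)I+(\Psi(1)-\Psi(0))W_h\preceq\mathbb E\,\Psi(W_b).$$

Evaluate both sides at a maximizer for $B(h)$. ∎

**Remark 2.** If some association balances the cells, then HHFL has at most the worst-case bias of single-server FedAvg with $(2s-1)E$ local steps, however rarely the cloud is contacted. With two classes, Lemma 2 gives $|c_h|\le\rho|c_b|$ for each individual pair of class losses.

We next show that $\rho$ cannot be improved. A rule is *data-oblivious* if its possibly random output does not depend on the class proportions. A *schedule* prescribes a weighting for each of the $G-1$ intermediate edge aggregations, and is repeated in every cloud round. Lemma 1 and the definition of $B$ apply to schedules unchanged.

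**Theorem 2.** *For every $s\ge2$, there is a topology with $|S_i|=s$ that has the following property. For every data-oblivious rule, there is a two-class label distribution for which some association has $B=\frac{E-1}2$, while:*

*(a) if the rule outputs a weighting, $\mathbb EB\ge\frac{E-1}2+(s-1)E\,(1-\frac sG)$;*

*(b) if it outputs an association, $\mathbb EB\ge\frac{E-1}2+\frac{E(G-1)}2(1-\frac1s)$;*

*(c) if it outputs a schedule, $\mathbb EB\ge\frac12\big(\frac{sEG}{G+s-1}-1\big)$.*

*Proof:* See Appendix D. ∎

**Remark 3.** For $E\ge2$ and $G\to\infty$, the three ratios to the benchmark tend to $\rho$, $\infty$ and $(\rho+1)/2$. Thus $\rho$ is the exact competitive ratio of HHFL, and no data-oblivious weighting has a smaller one.

**Remark 4.** Remark 5 of [1] argues that HHFL outperforms HFL whenever the cells are non-IID. For the bias, Theorem 1(b) proves that HHFL is no worse on average over the random baseline used there. It can be worse than a particular non-IID association. Indeed, for $G>s$ the strict separation in Theorem 2(a) persists under a small perturbation of the two-class proportions.

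### B. Convergence Analysis

We now allow noise, finite step sizes and arbitrary heterogeneity. For a weighting $b$, let

$$\zeta_b^2=\sup_w\langle d(w),W_bd(w)\rangle.$$

By (2), this is the gradient heterogeneity between the cells of $b$, called upward divergence in [3]. Under Assumption 5, define $\delta$ and $\delta_b$ like $\zeta$ and $\zeta_b$, replacing $d(w)_i$ by $(\nabla^2F_i(w)-\nabla^2F(w))v$ and also taking the supremum over unit vectors $v$.

We treat two regimes.

- **(N)** No convexity is assumed, $\eta\le\frac1{20LGE}$, and $\tau=G$.
- **(S)** Assumption 2 holds, $\eta\le\frac1{10LE}$, and $\frac1\tau=\frac1G+\eta\mu E$. Here $G=\infty$ is allowed.

Fix any weighting $b$. It appears only in the analysis, and the algorithm is HHFL. Put

$$Z=\tau\zeta_b^2+s\zeta^2,\qquad H=\tau\delta_b^2+s\delta^2,\qquad \Lambda=\eta^2(E^2Z+E\sigma^2).$$

Let $y^t=(I-J)\mathbf w^t$ and $\|y\|_+^2=\mathcal D_h(y)+\|y\|^2/\tau$. Let $\omega_t=(1-\eta\mu)^{T-1-t}$, reading $\mu=0$ in regime (N).

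**Lemma 4.** *Under Assumptions 1, 3 and 4, in either regime,*

$$\big(\mathbb E\|y^t\|^4\big)^{1/2}\le168\,\tau\Lambda,\qquad \sum_{t<T}\omega_t\,\mathbb E\|y^t\|_+^2\le420\,\Lambda\sum_{t<T}\omega_t.$$

*Proof:* See Appendix E. ∎

The second bound saves a factor $\tau$. By (4), it controls the disagreement inside the cells of every association at once.

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, and put $\Delta_0=F(w^0)-F^\star$. For an absolute constant $C$, set*

$$\Xi=C\min\{L^2\tau\Lambda,\ H\Lambda+Q^2\tau^2\Lambda^2\},$$

*where the second entry is available under Assumption 5. For every weighting $b$, HHFL satisfies*

$$\frac1T\sum_{t<T}\mathbb E|\nabla F(\bar w^t)|^2\le\frac{2\Delta_0}{\eta T}+\eta L\bar\sigma^2+\Xi\qquad\text{in regime (N)},$$

$$\mathbb EF(\bar w^T)-F^\star\le(1-\eta\mu)^T\Delta_0+\frac{\eta L\bar\sigma^2+\Xi}{2\mu}\qquad\text{in regime (S)}.$$

*Proof:* See Appendix F. ∎

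**Corollary 1.** *Let Assumptions 1–5 hold, and suppose that some weighting is balanced, meaning $\zeta_b=0$. Put $\Gamma=sE\zeta^2+\sigma^2$. If $T\ge2$ and $\eta=\frac{2\ln T}{\mu T}\le\frac1{10LE}$, then for every $G\le\infty$,*

$$\mathbb EF(\bar w^T)-F^\star\le\frac{\Delta_0}{T^2}+\frac{L\bar\sigma^2\ln T}{\mu^2T}+\frac{2C\ln^2T}{\mu^3T^2}\Big(sE\delta^2\Gamma+\frac{Q^2\Gamma^2}{\mu^2}\Big).$$

*Proof:* Differentiating $W_bd(w)=0$ gives $\delta_b=0$. Substitute $\Lambda=\eta^2E\Gamma$ and $\tau\le1/(\eta\mu E)$ into Theorem 3. ∎

**Remark 5.** This rate needs only one cloud aggregation, at the end of training, and the coverage graph need not be connected.

**Remark 6.** In regime (N), the heterogeneity terms compare as follows, omitting constants and the common factor $\eta^2$. Here "gap" is the spectral gap of the mixing matrix.

| Method | Must be given $b$ | Heterogeneity term |
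|---|---|---|
| Gossip with periodic averaging, $E=1$ [8] | no | $L^2\zeta^2\min\{G,1/\mathrm{gap}\}^2$ |
| HFL with association $b$ [3] | yes | $E^2L^2(G^2\zeta_b^2+\zeta^2)$ |
| HHFL, Theorem 3 | no | $E^2L^2(G^2\zeta_b^2+sG\zeta^2)$ |
| HHFL, with Assumption 5 | no | $E^2(G\delta_b^2+s\delta^2)(G\zeta_b^2+s\zeta^2)+O(\eta^2)$ |

On a poorly connected network with a balanced association, the leading dependence on $G$ falls from $G^2$ to $G$, and then to none. Gap-based bounds remain better when the gap is large and no weighting is nearly balanced. We have not optimized the noise terms, which [3] and [10] treat more finely.

The term $sG\zeta^2$ in the third row has the correct order in $G$, and no choice of weights removes it.

**Theorem 4.** *For every $G\ge66$, there is a topology with $s=2$ that has the following property. For every weighting $a$, there are an association $b$ and scalar losses with $\mu=1$, $L=3$, $\zeta\le1$ and $\zeta_b=0$ such that*

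$$|c_b|\le\frac{E-1}2,\qquad |c_a|\ge\frac{E\sqrt G}{5000}.$$

*Proof:* See Appendix G. ∎

**Remark 7.** Whenever $\zeta_b=0$, Theorem 3 with $\sigma=0$ and $T\to\infty$ gives $|w_\eta-w^\star|=O(\eta E\zeta\sqrt{sG}\,L/\mu)$ for HHFL. This matches Theorem 4. The losses in that theorem are piecewise quadratic, with one jump in curvature at $w^\star$.

## V. Numerical Evaluation

The following values are computed from Lemma 2, not from simulation. Place four equally weighted clients at the corners of a square and one ES on each side. The two left clients hold one class and the two right clients hold the other. Let $E=5$, so that $\rho=3.5$.

The class profile $\phi=\pm1$ satisfies $W_h\phi=\phi/2$, so $B(h)=\Psi(1/2)$. Under independent uniform association, $\mathbb E\langle\phi,W_b\phi\rangle=3/4$.

| Worst-case bias | $G=5$ | $G=50$ | $G=500$ |
|---|---|---|---|
| Best association | 2 | 2 | 2 |
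| HHFL | 5.06 | 6.80 | 6.98 |
| Random association (mean) | 9.5 | 93.9 | 937.6 |

HHFL approaches the limit $2\rho=7$, while the random association deteriorates linearly in $G$. By Remark 1, the ratio $\rho$ improves on the trivial guarantee exactly when $G>2s-1$, so it matters most when cloud rounds are infrequent.

## VI. Related Work

**HFL designs:** Wang et al. [3] bound the error of HFL in terms of the association actually used. Mhaisen et al. [4] and Lu et al. [5] optimize that association using the data. Gradient correction [19] addresses drift by adding state to the algorithm, and lies outside the class (1).

**Multi-ES architectures:** Averaging by overlapping clients appears in FedMes [6] and MS-FedAvg [7]. HHFL [1] combines it with a cloud tier. The convergence bound of [1] grows as $4^G$ and does not involve the coverage pattern. To our knowledge, no earlier work compares these methods with the optimal association.

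**Decentralized and local SGD:** The heterogeneity terms in [8]–[10] depend on the spectral gap or the global averaging period. Le Bars et al. [11] and Vogels et al. [12] measure heterogeneity relative to the mixing matrix being run, and [12] obtains gap-free bounds in this way. Our bounds measure it relative to a different matrix, unknown to the algorithm. First-order bias expansions are known for FedAvg [13] and decentralized SGD [14], and (7) is their counterpart for (1). Our use of Hessian heterogeneity together with Lipschitz Hessians follows work on local SGD [15]; see also [16].

**Markov chain comparison:** Inequality (4) is a comparison of Dirichlet forms in the sense of [17]. Passing from such a comparison to infinite sums of correlations by operator inversion is classical [18]. Lemma 3 adapts that argument to a finite cloud period without losing the constant.

## VII. Conclusion

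For twice differentiable losses, HHFL achieves a worst-case first-order bias within a factor of about $2s-1$ of the best data-aware association, and no data-oblivious weighting guarantees less. It also inherits the heterogeneity of the best association in its stochastic convergence bounds. It remains open whether a data-oblivious schedule can reach the ratio $(\rho+1)/2$ on every topology.

## Appendix: Proofs

### A. Proof of Lemma 1

A gradient step contracts distances by $1-\eta\mu$, and each $M_t$ is nonexpansive. So the map $\mathcal C$ from one cloud model to the next is a $(1-\eta\mu)$-contraction. Its fixed point satisfies $|w-w_\eta|\le|\mathcal C(w)-w|/(\eta\mu)$ for all $w$.

Start a cloud round at $w=w^\star+\eta c_a$. By induction and Assumption 1, $w_i^t=w^\star+\eta(c_a-u_i^t)+O(\eta^2)$ for $t<GE$. Hence

$$\nabla F_i(w_i^t)=g_i+\eta A_i(c_a-u_i^t)+o(\eta).$$

Aggregation preserves the weighted mean and $Jg=0$, so (6) gives

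$$\mathcal C(w)-w=-\eta\sum_{t<GE}\sum_ip_i\nabla F_i(w_i^t)=o(\eta^2).$$

Thus $|w-w_\eta|=o(\eta)$. ∎

### B. Proof of Lemma 2

Let $\beta$ be the stated maximum. For a unit vector $v$, put $x_i=(A_i-\bar A)v$. Every coordinate of $x$ and of $g$ belongs to $\mathcal V$. By (7) and Cauchy–Schwarz for the positive semidefinite form $\Psi(W_a)$,

$$v\cdot\bar Ac_a=\langle x,\Psi(W_a)g\rangle\le\beta\|x\|\|g\|\le\beta\delta_\star\zeta_\star.$$

Thus $\mu_\star|c_a|\le\beta\delta_\star\zeta_\star$.

Conversely, let $\phi_i=(\pi_i-\bar\pi)\cdot\theta$ be a maximizer. For small $\varepsilon>0$, take

$$\ell_k(w)=\tfrac12w^2+(\theta_k-\bar\pi\cdot\theta)\big(w+\tfrac\varepsilon2w^2\big).\tag{8}$$

Then $w^\star=0$, $g=\phi$, $\mu_\star=\zeta_\star=1$, $\delta_\star=\varepsilon$ and $c_a=\varepsilon\beta$.

With two classes, $\mathcal V$ is spanned by one unit array $\phi$. Writing $g_i=\phi_i\hat g$ and $A_i-\bar A=\phi_i\hat A$ in (7) gives $c_a=B(a)\bar A^{-1}\hat A\hat g$. ∎

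### C. Proof of Lemma 3

Put $\gamma=1-1/G$. Bernoulli's inequality $1-k/G\le\gamma^k$ gives $\Phi(W_h)\preceq(I-\gamma W_h)^{-1}$. By (4) and $s\ge2$,

$$s(I-\gamma W_h)=\tfrac sGI+\gamma s(I-W_h)\succeq\tfrac2GI+\gamma(I-W_b).$$

Inversion reverses the order of positive definite operators, so

$$\Phi(W_h)\preceq s\big[\tfrac2GI+\gamma(I-W_b)\big]^{-1}.$$

It remains to show that $[\frac2G+\gamma(1-\lambda)]\Phi(\lambda)\ge1$ on $[0,1]$. Since $(1-\lambda)\Phi(\lambda)=1-\frac1G\sum_{k=1}^G\lambda^k$, the left side equals

$$1+\frac1G\Big[(1+\lambda)\Phi(\lambda)-\sum_{k=1}^G\lambda^k\Big].$$

On $0\le k<G$, the sequences $1-k/G$ and $\lambda^k$ are nonincreasing, and the first has mean at least $1/2$. Chebyshev's sum inequality gives $\Phi(\lambda)\ge\frac12\sum_{k=0}^{G-1}\lambda^k$. As $1+\lambda\ge2\lambda$, the bracket is nonnegative. ∎

### D. Proof of Theorem 2

Take equally weighted clients $i\in\{\pm1\}^s$ and one ES for each edge of this cube. In label distribution $j\in\{1,\dots,s\}$, client $i$ holds only class $i_j$. Then $\mathcal V$ is spanned by $\chi_j(i)=i_j$. Associating every client with its direction-$j$ edge gives $W_b\chi_j=0$, so $B(b)=\frac{E-1}2$.

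Let $a$ be any weighting. In (3), choose $z_n=0$ on direction-$j$ edges. On every other edge, choose the common value of $\chi_j$ at its endpoints. This shows that $\mathcal D_a(\chi_j)$ is at most the average weight that clients place in direction $j$. Therefore

$$\sum_j\mathcal D_a(\chi_j)\le1.\tag{9}$$

Choose $j$ uniformly and independently of the rule, and write $\chi=\chi_j$. It suffices to prove each bound in expectation over $j$. By (9), $\mathbb E\langle\chi,W_a\chi\rangle\ge1-1/s$.

*(a)* Jensen's inequality, applied to the spectral decomposition and then to the randomness, gives $\mathbb EB\ge\Psi(1-1/s)$. The claim follows from

$$\Phi(1-1/s)\ge\sum_{k\ge0}(1-k/G)(1-1/s)^k=s-s(s-1)/G.$$

*(b)* For an association, $B=\frac{E-1}2+\frac{E(G-1)}2\langle\chi,W_a\chi\rangle$.

*(c)* Let $W_1,\dots,W_{G-1}$ be the operators of the schedule, and put $W_G=J$. Define $v_0=0$, $x_r=v_{r-1}+\chi$ and $v_r=W_rx_r$, so that $v_G=0$. Telescoping gives

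$$R:=\sum_{r=1}^G\big(\|x_r\|^2-\|v_r\|^2\big)=G+2\sum_{r<G}\langle\chi,v_r\rangle,\qquad \sum_{r=1}^G(I-W_r)x_r=G\chi.$$

For the losses (8) with $\phi=\chi$, we have $u^{rE+e}=Ev_r+e\chi$. Lemma 1 then gives

$$B\ge\frac{E-1}2+\frac EG\sum_{r<G}\langle\chi,v_r\rangle=\frac{ER}{2G}-\frac12.$$

By Cauchy–Schwarz and $I-W_r\preceq I-W_r^2$,

$$G^2=\Big(\sum_r\langle\chi,(I-W_r)x_r\rangle\Big)^2\le R\sum_r\langle\chi,(I-W_r)\chi\rangle.$$

By (9), the last sum has expectation at most $1+(G-1)/s$. Jensen's inequality yields $\mathbb ER\ge sG^2/(G+s-1)$, which proves (c). ∎

### E. Proof of Lemma 4

Write $W=W_h$ and $\mathcal D=\mathcal D_h$. For arrays $x,y$, split $\langle x,y\rangle=\langle x,W_by\rangle+\langle x,(I-W_b)y\rangle$. Cauchy–Schwarz and (4) give

$$|\langle x,y\rangle|\le\sqrt{\langle x,W_bx\rangle}\,\|y\|+\|x\|\sqrt{s\mathcal D(y)}\le\big(\tau\langle x,W_bx\rangle+s\|x\|^2\big)^{1/2}\|y\|_+.\tag{10}$$

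*Step 1: a potential.* Define

$$V_t=\alpha_t\|y^t\|^2+\beta_t\mathcal D(y^t),\qquad \alpha_t=2-\frac{t\bmod GE}{GE},\qquad \beta_t=1-\frac{t\bmod E}E,$$

with $\alpha_t=2$ if $G=\infty$. Then $V_0=0$. Since $\tau\ge1/2$, we have $\|y^t\|^2\le V_t\le2\tau\|y^t\|_+^2$.

Fix $t$, and put $\alpha=\alpha_t-\frac1{GE}\in[1,2]$ and $\beta=\beta_t-\frac1E\in[0,1]$. The Hilbert norm $\|x\|_*^2=\alpha\|x\|^2+\beta\mathcal D(x)$ satisfies $\|x\|_*^2\le3\|x\|^2$.

Write $y=y^t$, $d=d(\bar w^t)$ and $q=(I-J)(\nabla\mathbf F(\mathbf w^t)-\nabla\mathbf F(J\mathbf w^t))$. By (1),

$$y^{t+1}=M_t(X+Y),\qquad X=y-\eta(q+d),\qquad Y=-\eta(I-J)\xi^t.$$

We claim that $V_{t+1}\le\|X+Y\|_*^2$.

- If $M_t=I$, equality holds.
- If $M_t=J$, the left side vanishes.
- If $M_t=W$, then $\beta=0$, $\beta_{t+1}=1$ and $\alpha_{t+1}=\alpha$. The claim follows from $\alpha\lambda^2+\lambda^2(1-\lambda)\le\alpha$ on $[0,1]$.

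*Step 2: one update.* Expanding the square gives

$$\|X\|_*^2=V_t-\frac{\|y\|^2}{GE}-\frac{\mathcal D(y)}E-2\eta\big\langle\alpha y+\beta(I-W)y,\ q+d\big\rangle+\eta^2\|q+d\|_*^2.$$

Using $\|(I-W)y\|^2\le\mathcal D(y)$, $\|d\|^2\le Z$ and (10), we obtain

$$2\eta|\langle(I-W)y,q\rangle|\le\frac{\mathcal D(y)}{4E}+4\eta^2E\|q\|^2,$$

$$2\eta|\langle\alpha y+\beta(I-W)y,d\rangle|\le6\eta\sqrt Z\|y\|_+\le\frac{\|y\|_+^2}{4E}+36\eta^2EZ,$$

$$\eta^2\|q+d\|_*^2\le6\eta^2\|q\|^2+6\eta^2Z.$$

After these substitutions, the terms containing $q$ total at most

$$P=-2\eta\alpha\langle y,q\rangle+10\eta^2E\|q\|^2.$$

In regime (N), $\|q\|\le L\|y\|$ gives $P\le\|y\|^2/(4GE)$. In regime (S), $Jy=0$, co-coercivity and strong convexity give $\|q\|^2\le L\langle y,q\rangle$ and $\langle y,q\rangle\ge\mu\|y\|^2$. Hence $P\le-\eta\mu\|y\|^2$. In both regimes,

$$\|X\|_*^2\le V_t-\frac{\|y\|_+^2}{2E}+42\eta^2EZ\le\Big(1-\frac1{4\tau E}\Big)V_t+42\eta^2EZ.\tag{11}$$

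*Step 3: fourth moments.* Since $Y$ is centered given the past, the standard expansion gives

$$\mathbb E\|X+Y\|_*^4\le\mathbb E\big[\|X\|_*^4+8\|X\|_*^2\|Y\|_*^2+3\|Y\|_*^4\big]\le\Big(\sqrt{\mathbb E\|X\|_*^4}+4\sqrt{\mathbb E\|Y\|_*^4}\Big)^2.$$

Minkowski's inequality gives $\sqrt{\mathbb E\|Y\|_*^4}\le3\eta^2\sigma^2$. By (11), $\nu_t=\sqrt{\mathbb EV_t^2}$ therefore satisfies

$$\nu_{t+1}\le\Big(1-\frac1{4\tau E}\Big)\nu_t+\frac{42\Lambda}E.$$

Hence $\nu_t\le168\tau\Lambda$, which proves the first claim.

*Step 4: summation.* Taking second moments and using (11) gives

$$\frac{\mathbb E\|y^t\|_+^2}{2E}\le\mathbb EV_t-\mathbb EV_{t+1}+\frac{42\Lambda}E.$$

Since $V_0=0$ and $\omega_t-\omega_{t-1}=\eta\mu\omega_t$, summation by parts yields

$$\sum_{t<T}\omega_t(\mathbb EV_t-\mathbb EV_{t+1})\le\eta\mu\sum_{t<T}\omega_t\,\mathbb EV_t\le\frac{168\Lambda}E\sum_{t<T}\omega_t.$$

The last step uses Step 3 and $\eta\mu E\tau\le1$. The second claim follows. ∎

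### F. Proof of Theorem 3

Let $\epsilon^t=\sum_ip_i\nabla F_i(w_i^t)-\nabla F(\bar w^t)$. Assumption 1 gives $|\epsilon^t|\le L\|y^t\|$.

Under Assumption 5, take a unit vector $v$ and put $x_i=(\nabla^2F_i(\bar w^t)-\nabla^2F(\bar w^t))v$. Taylor's theorem, $Jy^t=0$ and (10) give

$$v\cdot\epsilon^t\le\langle x,y^t\rangle+\tfrac Q2\|y^t\|^2\le\sqrt H\|y^t\|_++\tfrac Q2\|y^t\|^2.$$

By Lemma 4, $\sum_{t<T}\omega_t\mathbb E|\epsilon^t|^2\le\Xi\sum_{t<T}\omega_t$ for a suitable absolute constant $C$.

The virtual model obeys $\bar w^{t+1}=\bar w^t-\eta(\nabla F(\bar w^t)+\epsilon^t+\sum_ip_i\xi_i^t)$. Smoothness and $\eta\le1/L$ imply

$$\mathbb EF(\bar w^{t+1})\le\mathbb EF(\bar w^t)-\frac\eta2\mathbb E|\nabla F(\bar w^t)|^2+\frac\eta2\mathbb E|\epsilon^t|^2+\frac{L\eta^2\bar\sigma^2}2.$$

In regime (N), sum over $t$. In regime (S), apply $|\nabla F|^2\ge2\mu(F-F^\star)$, unroll the recursion, and use $\sum_t\omega_t\le1/(\eta\mu)$. ∎

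### G. Proof of Theorem 4

*Topology.* Take $N=\lceil16\pi\sqrt G\rceil$ ESs on a ring, indexed modulo $N$. Client $\mathrm{in}_n$ reaches only ES $n$, and client $\mathrm{br}_n$ reaches ESs $n$ and $n+1$. All $p_i$ equal $1/(2N)$. Put $\theta=2\pi/N$, $z_n=\sin\theta n$ and $\kappa=\sin(\theta/2)$. Then

$$\frac1{26\sqrt G}\le\kappa\le\frac1{16\sqrt G},\qquad \sum_nz_n^2=\frac N2,\qquad |z_{n+1}-z_n|\le2\kappa.$$

*Losses.* Let $a_n$ be the weight that $\mathrm{br}_n$ places on ES $n+1$. Define the association $b$ by choosing the corresponding weight $b_n\in\{0,1\}$ with $|a_n-b_n|\ge1/2$. With $f_n=\frac14\cos(\theta(n+\frac12))$, set

$$\phi(\mathrm{br}_n)=\frac{f_n}{a_n-b_n},\qquad \phi(\mathrm{in}_n)=-(1-b_n)\phi(\mathrm{br}_n)-b_{n-1}\phi(\mathrm{br}_{n-1}).$$

Then $|\phi_i|\le1$ and $W_b\phi=0$. Take

$$F_i(w)=w^2+\tfrac12w|w|+\phi_iw.$$

These losses have the stated parameters, with $w^\star=0$, $g=\phi$ and $A_i(v)=2v+|v|$.

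Let $\operatorname{avg}$ denote the average over clients and over $t<GE$, and put $U=\operatorname{avg}|u_i^t|$. Since $Ju^t=0$, equation (6) reads $2c+\operatorname{avg}|c-u_i^t|=0$. It has a solution by continuity. The triangle inequality gives $U-|c|\le2|c|\le U+|c|$, so

$$U/3\le|c|\le U.\tag{12}$$

Under $b$, we have $u^{rE+e}=e\phi$. Hence $|c_b|\le(E-1)/2$.

*Drift under $a$.* Write $W=W_a$. By construction,

$$\lozenge_n^am_n^a(\phi)=\frac{f_{n-1}-f_n}{2N}=\frac{\kappa z_n}{4N}.$$

Since $\lozenge_n^a\ge1/(2N)$, (2) gives $\|W\phi\|^2\le\langle\phi,W\phi\rangle\le\kappa^2/16$.

Let $\psi(\mathrm{in}_n)=\psi(\mathrm{br}_n)=z_n$, so that $|\psi_i-z_n|\le2\kappa$ whenever $n\in S_i$. Using (3), then (2), then $W_b\phi=0$, we obtain respectively

$$\mathcal D_a(\psi)\le4\kappa^2,\qquad \langle\psi,W\phi\rangle\ge\frac\kappa8-\frac{\kappa^2}2,\qquad |\langle\psi,\phi\rangle|\le2\kappa.$$

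For $1\le k<G$, the scalar inequality $(1-\lambda^{k-1})^2\le G(1-\lambda)$ on $[0,1]$ gives $\|(I-W^{k-1})\psi\|\le2\kappa\sqrt G$. Therefore

$$\langle\psi,W^k\phi\rangle=\langle\psi,W\phi\rangle-\langle(I-W^{k-1})\psi,W\phi\rangle\ge\frac\kappa8-\kappa^2\sqrt G\ge\frac\kappa{16}.$$

Finally, $|\psi_i|\le1$, (5) and $G\ge66$ give

$$U\ge\langle\psi,\Psi(W)\phi\rangle\ge\frac{E(G-1)\kappa}{32}-(E-1)\kappa\ge\frac{EG\kappa}{64}\ge\frac{E\sqrt G}{1664}.$$

By (12), $|c_a|\ge E\sqrt G/5000$. ∎
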